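\documentclass[10pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\MISE}{{\rm MISE}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}

\title{Beating the optimal sinc estimator of a band-limited distribution function at no asymptotic worst-case cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent When the characteristic function has bounded support, a kernel estimator tuned to that support improves on the empirical distribution function at first order, but it is inconsistent if the assumed support is too small. We show that the gain can be had without this risk. We construct a data-driven estimator whose mean integrated squared error is at most $1+O(n^{-1/4}\log^{5/2}n)$ times that of the empirical estimator, uniformly over all distributions with a finite mean. At each band-limited distribution with a finite mean it is strictly better, at first order, than the sinc estimator with its optimal bandwidth, and it achieves at least 86\% of the gain allowed by the information bound for a known band.
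\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$, and let $F_n$ be their empirical distribution function. The usual smooth competitor of $F_n$ \citep{Nad64} is
$$F_{nh}(x)=n^{-1}\sum_{j=1}^nK\big((x-X_j)/h\big),$$
where $K$ is the integral of a kernel $k$ and $h$ is a bandwidth. We judge an estimator $\tilde F_n$ by its mean integrated squared error,
$$\MISE(\tilde F_n,F)=\E_F\int\{\tilde F_n(x)-F(x)\}^2dx,$$
over the class $\mathcal F$ of all non-degenerate distributions with a finite mean. On this class $\MISE(F_n,F)=\psi(F)/n$, with $\psi(F)=\int F(1-F)\in(0,\infty)$.

Under ordinary smoothness conditions, smoothing changes only the second-order term of the MISE; see \cite{Azz81}, \cite{Jon90} and, for adaptive procedures, \cite{GL96}. Band-limited distributions behave differently. These are the distributions whose characteristic function $\varphi_F$ has a finite cut-off $D_F=\sup\{t\geq0\colon\varphi_F(t)\neq0\}$. \cite{CMT13} showed that superkernels then reduce the leading constant. In particular, the sinc kernel with $h=1/D_F$ has $n\,\MISE=\psi(F)-1/(\pi D_F)$. \cite{BP09} also treat the band-limited case, and choose the bandwidth by thresholding the empirical characteristic function. For density estimation over this class see \cite{IK83}, \cite{CMN07}, \cite{ACS15} and \cite{GHU26}.

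This first-order gain depends on a strong assumption. If $h>1/D_F$, the sinc estimator has a bias that does not vanish, and its MISE relative to $F_n$ grows linearly in $n$. Moreover, every neighbourhood of a band-limited distribution contains distributions that are not band-limited. It is therefore natural to ask how much of the gain remains for a statistician who knows nothing about $F$ and is unwilling to do noticeably worse than $F_n$ at any distribution.

The answer is that all of it remains, and more. In Section \ref{sec:main} we construct one estimator $\hat F_n$ such that
$$\sup_{F\in\mathcal F}\frac{\MISE(\hat F_n,F)}{\MISE(F_n,F)}\leq1+o(1),\qquad\text{while}\qquad
\lim_{n\to\infty}n\,\MISE(\hat F_n,F)<\psi(F)-\frac1{\pi D_F}$$
for each fixed band-limited $F\in\mathcal F$. Its gain is at least 86\% of the gain allowed by the information bound when $D_F$ is known. We also show that no estimator with a bounded worst-case ratio reaches 100\% at every band-limited distribution. Section \ref{sec:examples} evaluates the gain in two examples, and Section \ref{sec:proofs} contains the proofs.

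The estimator combines two established ideas. The first is to use moment conditions, here $\E e^{itX}=0$ for large $t$, to reduce variance \citep{QL94,CF00}. The second is to apply the resulting correction through a positive-part James--Stein rule \citep{JS61,Bar64}, with the constant of \cite{Boc75}. The closest work in method is that of \cite{Han16} and \cite{CLS19}. They shrink towards a restricted estimator of a finite-dimensional parameter, and obtain asymptotic dominance under the assumption that the trace of a certain matrix is large compared with its top eigenvalue. Shrinkage of an empirical mean in a Hilbert space is studied by \cite{Mua16}. Our main new tool is a pair of spectral inequalities that hold for every band-limited $F\in\mathcal F$. The first makes such an assumption unnecessary. The second implies that the shrinkage always costs less than the moment conditions add to the gain of the sinc kernel.

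\section{Main results}\label{sec:main}

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L_2=L_2(\R)$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\tr}$. Put $Y_x=I_{[x,\infty)}$, so that $F_n=n^{-1}\sum_jY_{X_j}$ and $\E\|Y_X-F\|^2=\psi(F)$. The gain of an estimator is
$$\gamma_n(\tilde F_n,F)=\psi(F)-n\,\MISE(\tilde F_n,F).$$

The Fourier transform of $Y_x-F$ is $it^{-1}\{e^{itx}-\varphi_F(t)\}$. As in \cite{Abd93} and \cite{CMT13}, Parseval's identity gives
\begin{equation}\label{eq:mise}
n\,\MISE(F_{nh},F)=\frac1\pi\int_0^\infty t^{-2}\big\{|w|^2(1-|\varphi_F|^2)+n|1-w|^2|\varphi_F|^2\big\}dt,
\end{equation}
where $w(t)=\varphi_k(th)$ and $\varphi_k$ is the Fourier transform of $k$. For $w\equiv1$ the right-hand side is $\psi(F)$. Define the oracle error $M_n(F)$ by letting $nM_n(F)$ be the infimum of the right-hand side of (\ref{eq:mise}) over all non-increasing $w\colon[0,\infty)\to[0,1]$. This covers the normal, trapezoidal and sinc kernels with every bandwidth, and it lets the kernel and the bandwidth depend on $n$ and $F$.

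\subsection{The removable part of the empirical error}

Let $F\in\mathcal F$ be band-limited, with density $f$ and cut-off $D=D_F$, and let $T\geq D$. The functions $\cos(tx)$ and $\sin(tx)$ with $t\geq T$ have mean zero under $F$. Denote their closed linear span in $L_2(F)$ by $\mathcal N_T$. Let $z_T\colon\R\to L_2$ be the mean square projection of $x\mapsto Y_x-F$ on $\mathcal N_T\otimes L_2$. In other words, for each $h\in L_2$, the function $\langle z_T(x),h\rangle$ is the projection of $\langle Y_x-F,h\rangle$ on $\mathcal N_T$. Let $C_T$ be the covariance operator of $z_T(X)$, and set
$$G_T=\tr C_T=\E\|z_T(X)\|^2,\qquad G(F)=G_D.$$
Thus $G_T$ is the gain of the infeasible estimator $F_n-n^{-1}\sum_jz_T(X_j)$.

These quantities can be computed from the classical factorization
\begin{equation}\label{eq:factor}
f=|\Phi|^2,\qquad\Phi(x)=(2\pi)^{-1/2}\int_0^D\eta(u)e^{iux}du,\qquad\int_0^D|\eta|^2=1,
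\end{equation}
where $\Phi$ is an outer function in the Hardy space $H^2$ of the upper half-plane. It is recalled in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:spec}
Let $F\in\mathcal F$ have cut-off $D<\infty$, and let $T\geq D$. Then
\begin{equation}\label{eq:G}
G_T=\frac1\pi\int_0^D\frac{|\eta(u)|^2}{T-u}\,du,\qquad G(F)\geq\frac1{\pi D}+\frac1{D^2}\int f^2.
\end{equation}
Every non-zero eigenvalue of $C_T$ has even multiplicity, and
\begin{equation}\label{eq:spec}
\|C_T\|_\op\leq\frac14\,G_T,\qquad\|C_T\|_\op^2\leq\frac13\,G_T\Big(G_T-\frac1{\pi T}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The ratio $G_T/\|C_T\|_\op$ is the effective dimension that governs the Stein effect. The condition of \cite{Boc75} asks that it exceed 2, and by (\ref{eq:spec}) it is always at least 4. Shrinkage is most wasteful when this dimension is small. The second inequality in (\ref{eq:spec}) says that in that case $G_T$ exceeds the gain $1/(\pi T)$ of the sinc kernel by a wide margin.
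\end{remark}

\subsection{The estimator and its MISE}

For $n\geq4$ put $m=\lfloor\sqrt n\rfloor$, $N=n-m$ and $\ell=\lceil\log n\rceil$. The observations $X_1,\dots,X_m$ form a pilot sample, with empirical distribution function $F_m$ and empirical characteristic function $\varphi_m$. We use the frequency grid $\{j/\ell\colon1\leq j\leq\ell^2\}$. Let $b(x)\in\R^{2\ell^2}$ list the values $\cos(tx)$ and $\sin(tx)$ for $t$ in the grid, so that $|b(x)|=\ell$. The estimator is defined in three steps.

\emph{Step 1: a cut-off.} Let $\hat D$ be the largest grid point $t$ with $|\varphi_m(t)|\geq m^{-1/4}$, or $1/\ell$ if there is none. Put $\hat T=\hat D+\hat\delta$, where $\hat\delta$ is the largest $\delta\in[0,1]$ such that
\begin{equation}\label{eq:delta}
\int_0^\infty\{1-|\varphi_m(t)|^2\}\{t^{-2}-(t+\delta)^{-2}\}dt\leq\frac1{200\hat D^2}\int_0^{\hat D}|\varphi_m(t)|^2dt.
\end{equation}

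\emph{Step 2: a regression on high frequencies.} Consider the linear maps $A\colon\R^{2\ell^2}\to L_2$ that vanish on the coordinates with frequency $t\leq\hat T$. Let $\hat A$ be the one that minimizes
$$m^{-1}\sum_{j\leq m}\|Y_{X_j}-F_m-Ab(X_j)\|^2+\ell^{-1}\|A\|_\HS^2.$$
Put $\hat z(x)=\hat Ab(x)$, and define an operator on $L_2$ by $\hat Ch=m^{-1}\sum_{j\leq m}\hat z(X_j)\langle Y_{X_j}-F_m,h\rangle$.

\emph{Step 3: shrinkage.} For a trace class operator $C$, a number $a\geq0$ and $y\in L_2$, write
$$a(C)=2\tr C-4\|C\|_\op,\qquad g_a(y)=y\min\{1,a/\|y\|^2\},\qquad g_a(0)=0.$$
With $\hat a=\max\{a(\hat C),0\}$ and $Z=N^{-1/2}\sum_{j>m}\hat z(X_j)$, the estimator is
\begin{equation}\label{eq:est}
\hat F_n=F_n-n^{-1}\sqrt N\,g_{\hat a}(Z).
\end{equation}

\begin{theorem}\label{thm:main}
The estimator (\ref{eq:est}) has the following properties.
\begin{itemize}
\item[(i)] There is an absolute constant $c$ such that, for all $n\geq4$ and all $F\in\mathcal F$,
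$$\MISE(\hat F_n,F)\leq\big(1+c\,n^{-1/4}\log^{5/2}n\big)\,\MISE(F_n,F).$$
\item[(ii)] For every band-limited $F\in\mathcal F$ the limit $\gamma(F)=\lim_n\gamma_n(\hat F_n,F)$ exists, and
$$\gamma(F)\geq\frac1{\pi D_F}+\frac1{7D_F^2}\int f^2,\qquad\gamma(F)\geq0.86\,G(F).$$
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:oracle}
For every $F\in\mathcal F$ we have $\limsup_n\MISE(\hat F_n,F)/M_n(F)\leq1$, with strict inequality if $F$ is band-limited. If $\varphi_F\neq0$ almost everywhere on $[0,D_F)$, the same holds when the infimum defining $M_n(F)$ is taken over all measurable $w$, and hence over all kernels and bandwidths.
\end{corollary}

\begin{remark}
Part (i) includes discrete distributions, and distributions that depend on $n$. The gain in part (ii) is therefore not paid for by a first-order loss at nearby distributions, as happens with estimators of Hodges type. We do not claim exact domination of $F_n$ at a fixed sample size. Indeed, \cite{CK85} proved that $F_n$ is admissible when the squared error is integrated against a finite measure.
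\end{remark}

\begin{remark}
The function $\hat F_n$ need not be monotone. The distribution functions in $F_n+L_2$ form a closed convex set that contains $F$. Projecting $\hat F_n$ on this set gives a proper distribution function whose MISE is no larger.
\end{remark}

\subsection{Limits to the gain}

Let $\mathcal B_T=\{F\in\mathcal F\colon D_F\leq T\}$. This is a complete metric space under the distance $\int|F-F'|$, so the complement of a meagre subset is dense. A suitable estimator can be superefficient at any one distribution, and so an upper bound on the pointwise gain has to allow an exceptional set.

\begin{theorem}\label{thm:lower}
Let $0<T<\infty$, and let $\tilde F_n$ be any sequence of estimators, possibly depending on $T$. For all $F$ outside a meagre subset of $\mathcal B_T$,
$$\liminf_{n\to\infty}\gamma_n(\tilde F_n,F)\leq G(F).$$
The inequality is strict for these $F$ if $\limsup_n\sup_{F'\in\mathcal F}\MISE(\tilde F_n,F')/\MISE(F_n,F')<\infty$.
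\end{theorem}

\begin{remark}
The proof identifies $\psi(F)-G_T$ as the information bound of the model $\mathcal B_T$. By the second assertion, no estimator satisfies Theorem \ref{thm:main} with $0.86$ replaced by 1. We do not determine the best possible fraction. The limit in Theorem \ref{thm:main}(ii) is pointwise in $F$, and the choices of $m$ and $\ell$ are made for ease of proof, not for small samples.
\end{remark}

\section{Numerical examples}\label{sec:examples}

A function $\Phi$ given by the integral in (\ref{eq:factor}) is entire. It is outer if its zeros are all real and the support of $\eta$ contains 0. This gives $G(F)$ in closed form in both examples.

\subsection{Example 1}

The Jackson--de la Vall\'ee Poussin density $f(x)=\frac3{4\pi}\{\sin(x/2)/(x/2)\}^4$ has $D_F=2$. \cite{CMT13} found that $\psi(F)=(96\log2-43)/(8\pi)$. Here $\eta(u)=\sqrt{3/2}\,(1-|u-1|)$, and (\ref{eq:G}) gives $G(F)=(6\log2-3)/\pi$. The limits of the MISE relative to $F_n$ are as follows; the first two are from that paper.

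\begin{center}
\begin{tabular}{lcc}
\hline
 & At this $F$ & Worst case over $\mathcal F$\\
\hline
Trapezoidal kernel, $h=1/2$ & 0.87 & $\infty$\\
Sinc kernel, $h=1/2$ & 0.83 & $\infty$\\
$\hat F_n$, band unknown & at most 0.662 & at most 1\\
Information bound, band known & 0.606 & \\
\hline
\end{tabular}
\end{center}

Thus $\hat F_n$ gains about twice as much as the sinc estimator that is told the cut-off.

\subsection{Example 2}

For $\alpha>0$ let $f(x)$ be proportional to $J_{\alpha+1/2}(|x|)^2/|x|^{2\alpha+1}$, where $J_\nu$ is the Bessel function. The tails are $O(|x|^{-2\alpha-2})$, so the mean is finite. By Poisson's integral, and because $J_{\alpha+1/2}$ has only real zeros, $D_F=2$ and $\eta(u)$ is proportional to $\{u(2-u)\}^\alpha$. A beta integral gives
$$G(F)=\Big(2+\frac1{2\alpha}\Big)\frac1{\pi D_F}.$$
For small $\alpha$, the gain of $\hat F_n$ therefore exceeds that of the best kernel estimator by an arbitrarily large factor.

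\section{Proofs}\label{sec:proofs}

We use two facts about $H^2$, viewed as the space of square integrable functions with spectrum in $[0,\infty)$ \citep[see][Chapter 2]{DM76}. First, a non-negative $v\in L_2$ is the modulus of a non-zero element of $H^2$ if and only if $\int(1+x^2)^{-1}\log v(x)\,dx>-\infty$, and that element can be chosen to be outer. Second, if $\Phi$ is outer, the functions $e^{itx}\Phi(x)$, $t\geq0$, span a dense subspace of $H^2$.

Let $F\in\mathcal F$ have cut-off $D<\infty$. Then $e^{iDx}f(x)$ lies in $H^2$, so $\sqrt f$ satisfies the logarithmic condition, and $f=|\Phi|^2$ with $\Phi$ outer. Write $e_t(x)=e^{itx}$. For $r$ in the complex space $L_2(F)$, define $\mathcal Ur$ by
$$r(x)\Phi(x)=(2\pi)^{-1/2}\int\mathcal Ur(u)e^{iux}du.$$
The map $\mathcal U$ is unitary. With $\eta=\mathcal U1$ we have $\mathcal Ue_t=\eta(\cdot-t)$, and $\mathcal U$ maps the closed span $\mathcal N_T^+$ of $\{e_t\colon t\geq T\}$ onto $L_2(T,\infty)$. Since $1\perp\mathcal N_D^+$, the function $\eta$ vanishes outside $[0,D]$. This proves (\ref{eq:factor}).

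Let $U$ be a random variable with density $|\eta|^2$. From $\varphi_F(t)=\int\eta(u-t)\overline{\eta(u)}du$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|\varphi_F(t)|^2\leq\Prob(U\leq D-t)\,\Prob(U\geq t),\qquad t\geq0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
For $t\geq0$ and $s\geq T$ we have $\varphi_F(t+s)=0$. Hence $e_t$ is orthogonal to the space $\mathcal N_T^-$ of complex conjugates of elements of $\mathcal N_T^+$. In particular, the complexification of $\mathcal N_T$ is the orthogonal sum $\mathcal N_T^+\oplus\mathcal N_T^-$. For $t>0$, the projection $r_t$ of $e_t-\varphi_F(t)$ on this sum lies in $\mathcal N_T^+$, and
$$\mathcal Ur_t=\eta(\cdot-t)I_{(T,\infty)}.$$
This is the classical prediction formula for a stationary process with spectral density $f$.

Put $p(v)=\eta(T-v)$, which vanishes outside $[0,T]$. On the complex space $L_2(0,\infty)$ define
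$$Lw(t)=t^{-1}\int_0^\infty p(t-s)w(s)ds.$$
Its squared Hilbert--Schmidt norm is
$$\tau=\int_0^T\!\!\int_0^\infty\frac{|p(v)|^2}{(s+v)^2}\,ds\,dv=\int_0^T\frac{|p(v)|^2}v\,dv.$$
This is finite, since it also equals $\int_0^\infty t^{-2}\E|r_t(X)|^2dt\leq\pi\psi(F)$. Write $\lambda=\|L\|_\op^2$.

For $h\in L_2$ let $h^\sharp$ be the restriction to $(0,\infty)$ of $\pi^{-1/2}$ times its Fourier transform. The map $h\mapsto h^\sharp$ is an isometry onto the complex space $L_2(0,\infty)$, regarded as a real Hilbert space. Suppose that $h^\sharp$ has compact support in $(0,\infty)$. Expressing $\langle Y_x-F,h\rangle$ by Parseval's identity and projecting, we get $\langle z_T,h\rangle=\Re\rho$, where
$$\rho=i\pi^{-1/2}\int_0^\infty t^{-1}r_t\,\overline{h^\sharp(t)}\,dt\in\mathcal N_T^+.$$
Since $\rho\perp\bar\rho$, we have $\E\rho^2=0$, and therefore
$$\langle C_Th,h\rangle=\tfrac12\E|\rho|^2=\frac1{2\pi}\int_0^\infty\Big|\int_0^\infty t^{-1}p(t-s)\overline{h^\sharp(t)}\,dt\Big|^2ds=\frac1{2\pi}\|L^*h^\sharp\|^2.$$
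By density, $C_T$ is the complex-linear operator $LL^*/(2\pi)$ regarded as a real operator. Its non-zero eigenvalues thus have even multiplicity, and
$$G_T=\tau/\pi,\qquad\|C_T\|_\op=\lambda/(2\pi).$$
This gives the formula in (\ref{eq:G}). The inequality there follows from $(D-u)^{-1}\geq D^{-1}+uD^{-2}$, because (\ref{eq:cs}) implies $\E U\geq\int_0^\infty|\varphi_F|^2=\pi\int f^2$.

It remains to prove that $\lambda\leq\tau/2$ and $\lambda^2\leq\frac43\tau(\tau-1/T)$. A change of scale multiplies $\lambda$, $\tau$ and $1/T$ by the same factor, so we may take $T=1$. Then $\tau>1$. For $0\leq\theta<1$ let
$$B_\theta=\int_0^1\frac{v\,dv}{1-\theta v}.$$
For all $t>0$ we have $t^{-2}\int_0^{\min(t,1)}v(1-\theta v)^{-1}dv\leq B_\theta$; for $t\leq1$ this follows on substituting $v=tv'$. The Cauchy--Schwarz inequality with weight $v/(1-\theta v)$ now gives
$$|Lw(t)|^2\leq B_\theta\int_0^{\min(t,1)}(v^{-1}-\theta)|p(v)|^2|w(t-v)|^2dv.$$
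Integrating in $t$, we obtain $\lambda\leq B_\theta(\tau-\theta)$.

The choice $\theta=0$ yields $\lambda\leq\tau/2$. If $\tau>2$, this already implies $\lambda^2\leq\frac12\tau(\tau-1)$. If $\tau\leq2$, take $\theta=2-\tau$ and use
$$B_\theta^2\leq\int_0^1v^2dv\int_0^1(1-\theta v)^{-2}dv=\frac1{3(1-\theta)}.$$
This gives $\lambda^2\leq\frac43(\tau-1)\leq\frac43\tau(\tau-1)$.
\end{proof}

The proof of Theorem \ref{thm:main} uses three lemmas. The first is a version of the identity of \cite{Ste81} for sums of independent terms. It assumes nothing about the mean of the summands, nor that their covariance is invertible.

\begin{lemma}\label{lem:stein}
Let $X_1,\dots,X_N$ be a sample from $F\in\mathcal F$. Let $z$ be a measurable map from $\R$ to a subspace $H\subset L_2$ of dimension at most $d$, with $\|z(x)\|\leq\beta$ for all $x$. Put $Z=N^{-1/2}\sum_jz(X_j)$, $\xi=N^{-1/2}\sum_j(Y_{X_j}-F)$ and $Ch=\E[z(X)\langle Y_X-F,h\rangle]$. Then, for $a>0$,
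$$\E\big[\|g_a(Z)\|^2-2\langle\xi,g_a(Z)\rangle\big]\leq\{a-a(C)\}_++6\beta\sqrt d\,\big\{\sqrt a+\sqrt{\psi(F)}\big\}N^{-1/4}.$$
\end{lemma}

\begin{proof}
We may assume that $\beta>0$ and $d\geq1$. Write $\psi=\psi(F)$, and let $g$ be the restriction of $g_a$ to $H$. Restricting $C$ to $H$ preserves its trace and does not increase its norm. The derivative $g'(y)$ is the identity if $\|y\|^2<a$. If $\|y\|^2>a$, it is $a\|y\|^{-2}(I-2u\otimes u)$ with $u=y/\|y\|$. Hence $g$ is 1-Lipschitz, and clearly $\|g\|\leq\sqrt a$. In the two regions, $\|g(y)\|^2-2\tr\{g'(y)C\}$ equals
$$\|y\|^2-2\tr C\qquad\text{and}\qquad a\|y\|^{-2}\{a-2\tr C+4\langle u,Cu\rangle\},$$
respectively. Both are at most $\{a-a(C)\}_+$.

Let $\tilde g(y)=\E g(y+\sigma W)$, where $W$ is standard normal in $H$ and $\sigma=\beta N^{-1/4}$. By Jensen's inequality,
\begin{equation}\label{eq:diff}
\|\tilde g(y)\|^2-2\tr\{\tilde g'(y)C\}\leq\{a-a(C)\}_+\qquad\text{for all }y\in H.
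\end{equation}
Also $\|\tilde g-g\|\leq\sigma\sqrt d$. The formula $\tilde g'(y)h=\sigma^{-1}\E[g(y+\sigma W)\langle W,h\rangle]$ shows that $\tilde g'$ is $\sigma^{-1}$-Lipschitz in operator norm.

The vector $Z'=Z-N^{-1/2}\{z(X_1)-\E z(X)\}$ is independent of $X_1$, and $\|Z-Z'\|\leq2\beta N^{-1/2}$. By symmetry and Taylor's formula,
$$\E\langle\xi,\tilde g(Z)\rangle=\sqrt N\,\E\langle Y_{X_1}-F,\tilde g(Z)-\tilde g(Z')\rangle\geq\E\tr\{\tilde g'(Z')C\}-\frac{2\beta^2\sqrt\psi}{\sigma\sqrt N}.$$
Moreover,
$$|\E\langle\xi,g(Z)-\tilde g(Z)\rangle|\leq\sigma\sqrt{d\psi},\qquad\|g(Z)\|^2\leq\|\tilde g(Z')\|^2+2\sqrt a\,\big(\sigma\sqrt d+2\beta N^{-1/2}\big).$$
These three bounds and (\ref{eq:diff}) at $y=Z'$ give the result.
\end{proof}

The second lemma bounds the noise that the shrinkage leaves behind.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a centred Gaussian element of $L_2$ whose covariance $C$ has trace $G>0$. Suppose that the non-zero eigenvalues of $C$ have even multiplicity and that $\|C\|_\op\leq G/4$. Then
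$$R:=\E\|Z-g_{a(C)}(Z)\|^2\leq\min\big\{e^{-2}G,\ \tfrac52\|C\|_\op^2/G\big\}.$$
\end{lemma}

\begin{proof}
Pairing the eigenvalues, we can write $\|Z\|^2=\sum_j\mu_jE_j$. Here the $E_j$ are independent standard exponential variables, $\mu_j>0$, $\sum_j\mu_j=G$ and $\max_j\mu_j=2\|C\|_\op$. We have $R=\E\chi_{a(C)}(\|Z\|^2)$, where $\chi_a(q)=(q-a)_+^2/q$ is convex in $q$ and non-increasing in $a$.

Take any $\mu$ with $2\|C\|_\op\leq\mu\leq G/2$, and put $\kappa=G/\mu\geq2$ and $\nu=\kappa-1$. Then $a(C)\geq2\nu\mu$. Let the $B_j$ be beta variables with parameters $\mu_j/\mu$ and $1-\mu_j/\mu$, independent of each other and of the $E_j$, with $B_j=1$ if $\mu_j=\mu$. Each $B_jE_j$ is a gamma variable with shape $\mu_j/\mu$, so $S=\sum_jB_jE_j$ is a gamma variable with shape $\kappa$. The conditional mean of $\mu S$ given the $E_j$ is $\|Z\|^2$. By Jensen's inequality and the bound $2\nu+s\leq2\nu e^{s/(2\nu)}$,
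$$R\leq\mu\,\E\chi_{2\nu}(S)=\frac\mu{\Gamma(\nu+1)}\int_0^\infty s^2(2\nu+s)^{\nu-1}e^{-2\nu-s}ds\leq\frac{2\mu(2\nu)^{\nu+2}e^{-2\nu}}{\kappa^3\,\Gamma(\nu+1)}.$$
For $\mu=G/2$ the right-hand side is $e^{-2}G$.

In general, use $\Gamma(\nu+1)\geq\sqrt{2\pi\nu}(\nu/e)^\nu$ and $\kappa^2\geq4\nu$, and then maximize over $\nu$. This gives
$$R\leq\frac\mu\kappa\Big(\frac{2\nu}\pi\Big)^{1/2}\Big(\frac2e\Big)^\nu\leq\frac\mu\kappa\{\pi e(1-\log2)\}^{-1/2}\leq\frac58\,\frac{\mu^2}G,$$
since $\pi e(1-\log2)>2.6>(8/5)^2$. Now take $\mu=2\|C\|_\op$.
\end{proof}

We next record some bounds for Step 2 that hold for every $F\in\mathcal F$. Write $\psi=\psi(F)$ and
$$\hat\psi=m^{-1}\sum_{j\leq m}\|Y_{X_j}-F_m\|^2\leq m^{-1}\sum_{j\leq m}\|Y_{X_j}-F\|^2.$$
Then $\E\hat\psi\leq\psi$, and for fixed $F$ the variables $\hat\psi$ are uniformly integrable. The criterion of Step 2, evaluated at $s\hat A$, is stationary at $s=1$. Hence
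$$\tr\hat C=m^{-1}\sum_{j\leq m}\|\hat z(X_j)\|^2+\ell^{-1}\|\hat A\|_\HS^2.$$
The Cauchy--Schwarz inequality then gives $(\tr\hat C)^2\leq\hat\psi\tr\hat C$, and so
\begin{equation}\label{eq:pilot1}
\|\hat A\|_\HS^2\leq\ell\hat\psi,\qquad\|g_{\hat a}(Z)\|^2\leq\hat a\leq2\hat\psi.
\end{equation}

Let $\Lambda=\E[(Y_X-F)b(X)^\top]$ and $\Sigma=\E[b(X)b(X)^\top]$. Let $\hat\Lambda$ and $\hat\Sigma$ be the same quantities computed under $F_m$. The difference $\hat\Lambda-\Lambda$ is an average of independent centred terms, minus $(F_m-F)\,m^{-1}\sum_{j\leq m}b(X_j)^\top$. Therefore
\begin{equation}\label{eq:pilot2}
\E\|\hat\Lambda-\Lambda\|_\HS^2\leq4\ell^2\psi/m,\qquad\E\|\hat\Sigma-\Sigma\|_\HS^2\leq\ell^4/m.
\end{equation}
We have $\hat C=\hat A\hat\Lambda^*$. Given the pilot sample, the operator of Lemma \ref{lem:stein} for $z=\hat z$ is $C=\hat A\Lambda^*$. By (\ref{eq:pilot1}) and (\ref{eq:pilot2}),
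\begin{equation}\label{eq:pilot3}
\E|a(\hat C)-a(C)|\leq6\,\E\|\hat C-C\|_{\tr}\leq6\,\E\big[\|\hat A\|_\HS\|\hat\Lambda-\Lambda\|_\HS\big]\leq12\,\ell^{3/2}m^{-1/2}\psi.
\end{equation}

\begin{lemma}\label{lem:pilot}
Let $F\in\mathcal F$ have cut-off $D<\infty$. There is a number $T>D$ such that
\begin{equation}\label{eq:T}
\frac1{\pi D}-\frac1{\pi T}\leq G(F)-G_T\leq\frac1{200}\Big\{G(F)-\frac1{\pi D}\Big\}
\end{equation}
and, in probability, $\hat T\to T$, $\int\|\hat z-z_T\|^2dF\to0$ and $\hat a\to a(C_T)$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $|\varphi_m-\varphi_F|<m^{-1/4}$ on the whole grid with probability at least $1-\ell^2m^{-1/2}$. On this event no grid point $t\geq D$ passes the test in Step 1. If $t_0>0$ and $\varphi_F(t_0)\neq0$, the grid point nearest to $t_0$ does pass it once $n$ is large. Hence $\hat D\to D$ in probability.

Next, $\E\big||\varphi_m(t)|^2-|\varphi_F(t)|^2\big|$ tends to zero and is at most $2\{1-|\varphi_F(t)|^2\}$. By dominated convergence, the right-hand side of (\ref{eq:delta}) tends in probability to $\omega_0=\pi\int f^2/(200D^2)$. The left-hand side tends in probability, uniformly in $\delta$, to
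$$\omega(\delta)=\int_0^\infty\{1-|\varphi_F(t)|^2\}\{t^{-2}-(t+\delta)^{-2}\}dt.$$
This function is continuous and strictly increasing, with $\omega(0)=0$. So $\hat\delta$ tends to $\delta_0=\max\{\delta\leq1\colon\omega(\delta)\leq\omega_0\}>0$, and $\hat T$ tends to $T=D+\delta_0$.

Put $V=D-U$. By (\ref{eq:G}),
$$\pi\{G(F)-G_T\}=\E\Big[\frac1V-\frac1{V+\delta_0}\Big]=\int_0^\infty\Prob(V\leq t)\{t^{-2}-(t+\delta_0)^{-2}\}dt.$$
The expectation is at least $1/D-1/T$, because $V\leq D$. By (\ref{eq:cs}) we have $\Prob(V\leq t)\leq1-|\varphi_F(t)|^2$, so the integral is at most $\omega(\delta_0)\leq\omega_0$. Together with the inequality in (\ref{eq:G}), this proves (\ref{eq:T}).

Now let
$$Q(A)=\E\|Y_X-F-Ab(X)\|^2-\psi=\tr(A\Sigma A^*)-2\tr(A\Lambda^*),$$
and let $\hat Q$ be its pilot version. Step 2 minimizes $\hat Q(A)+\ell^{-1}\|A\|_\HS^2$. By (\ref{eq:pilot2}), $\hat Q-Q\to0$ in probability, uniformly over $\|A\|_\HS\leq\ell$. By (\ref{eq:pilot1}), this ball contains $\hat A$ with probability tending to one.

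Given $\varepsilon>0$, choose a trigonometric polynomial $z^\circ$, with coefficients in $L_2$ and frequencies strictly greater than $T$, such that $\E\|Y_X-F-z^\circ(X)\|^2<\psi-G_T+\varepsilon$. Rounding its frequencies up to the grid gives maps $A_n^\circ$ of bounded norm. They satisfy $Q(A_n^\circ)<-G_T+\varepsilon$ for large $n$, and they are allowed in Step 2 with probability tending to one. Since $\varepsilon$ is arbitrary, $Q(\hat A)\leq-G_T+o_P(1)$.

When $\hat T\geq D$ we have $\hat z\in\mathcal N_{\hat T}\otimes L_2$. The spaces $\mathcal N_T$ are nested, so Pythagoras' theorem gives
$$\int\|\hat z-z_{\hat T}\|^2dF=Q(\hat A)+G_{\hat T},\qquad\int\|z_{\hat T}-z_T\|^2dF=|G_{\hat T}-G_T|.$$
Both tend to zero in probability, because $G_T$ is continuous in $T$ by (\ref{eq:G}). Finally, $C_Th=\E[z_T(X)\langle Y_X-F,h\rangle]$, so $\|C-C_T\|_{\tr}^2\leq\psi\int\|\hat z-z_T\|^2dF$. With (\ref{eq:pilot3}) this shows that $a(\hat C)\to a(C_T)$ in probability. The limit is positive by (\ref{eq:spec}), so $\hat a$ has the same limit.
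\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\xi=N^{-1/2}\sum_{j>m}(Y_{X_j}-F)$, so that $F_n-F=n^{-1}\{m(F_m-F)+\sqrt N\xi\}$. Expanding the square,
\begin{equation}\label{eq:decomp}
-\gamma_n(\hat F_n,F)=\frac Nn\,\E\big[\|g_{\hat a}(Z)\|^2-2\langle\xi,g_{\hat a}(Z)\rangle\big]-\frac{2m\sqrt N}n\,\E\langle F_m-F,g_{\hat a}(Z)\rangle.
\end{equation}
By (\ref{eq:pilot1}) and the identity $\E\|F_m-F\|^2=\psi/m$, the last term is at most $3(m/n)^{1/2}\psi$ in absolute value.

(i) Condition on the pilot sample. If $\hat a=0$, the expression in square brackets vanishes. Otherwise apply Lemma \ref{lem:stein} with $d=2\ell^2$ and $\beta=\ell^{3/2}\hat\psi^{1/2}$. Taking expectations, and using (\ref{eq:pilot1}) and (\ref{eq:pilot3}), we find that
$$-\gamma_n(\hat F_n,F)\leq\big\{12\,\ell^{3/2}m^{-1/2}+21\,\ell^{5/2}N^{-1/4}+3(m/n)^{1/2}\big\}\psi(F).$$
This is the required bound.

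(ii) Take $T$ from Lemma \ref{lem:pilot}, and put $a=a(C_T)$ and $Z_T=N^{-1/2}\sum_{j>m}z_T(X_j)$. On the event $\hat T\geq D$, whose probability tends to one, $\hat z$ has mean zero under $F$. The conditional mean of $\|Z-Z_T\|^2$ given the pilot sample is then $\int\|\hat z-z_T\|^2dF$. Since $g_a(y)$ is Lipschitz in $(\sqrt a,y)$, Lemma \ref{lem:pilot} shows that $g_{\hat a}(Z)-g_a(Z_T)\to0$ in probability. By (\ref{eq:pilot1}) and uniform integrability, this also holds in mean square.

By the central limit theorem in Hilbert space, $(\xi,Z_T)$ converges in law to a centred Gaussian pair $(\xi_\infty,Z_\infty)$, where $Z_\infty$ has covariance $C_T$. Because $z_T$ is an orthogonal projection, $\xi_\infty-Z_\infty$ is independent of $Z_\infty$. The map $g_a$ is bounded and continuous and $\E\|\xi\|^2=\psi$, so we may pass to the limit in (\ref{eq:decomp}):
$$\gamma(F)=\E\big[2\langle Z_\infty,g_a(Z_\infty)\rangle-\|g_a(Z_\infty)\|^2\big]=G_T-R,\qquad R=\E\|Z_\infty-g_a(Z_\infty)\|^2.$$
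Lemma \ref{lem:gauss} and Theorem \ref{thm:spec} give
$$R\leq e^{-2}G_T,\qquad R\leq\frac56\Big(G_T-\frac1{\pi T}\Big).$$
By (\ref{eq:T}), the first bound yields $\gamma(F)\geq0.995(1-e^{-2})G(F)\geq0.86\,G(F)$. The second yields
$$\gamma(F)\geq\frac16\,G_T+\frac56\,\frac1{\pi T}\geq\frac1{\pi D}+\Big(\frac16-\frac1{200}\Big)\Big\{G(F)-\frac1{\pi D}\Big\}.$$
The inequality in (\ref{eq:G}) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
By Theorem \ref{thm:main}, it suffices to show that
$$\liminf_nnM_n(F)\geq\frac1\pi\int_0^{D_F}t^{-2}\{1-|\varphi_F(t)|^2\}dt=\psi(F)-\frac1{\pi D_F},$$
with $1/\infty=0$; note that the right-hand side is positive. Let $w_n$ attain the infimum of (\ref{eq:mise}) to within $1/n$. For $0<t_0<D_F$, monotonicity gives
$$n\{1-w_n(t_0)\}^2\int_{t_0}^\infty t^{-2}|\varphi_F(t)|^2dt\leq\pi\{\psi(F)+1\}.$$
Hence $w_n(t_0)\to1$, and Fatou's lemma applies. For unrestricted $w$, the minimum of the expression in braces in (\ref{eq:mise}) is
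$$\frac{n|\varphi_F|^2(1-|\varphi_F|^2)}{1+(n-1)|\varphi_F|^2}.$$
This tends to $1-|\varphi_F|^2$ wherever $\varphi_F\neq0$, and Fatou's lemma applies again.
\end{proof}

The last proof is a reduction to a normal limit experiment. Its final step is the familiar conflict between full efficiency on a submodel and bounded risk away from it \citep{Bic84,BL96}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Convergence in $\mathcal B_T$ implies convergence of $\psi$, convergence of the distribution functions in $L_2$ and, by Fourier inversion, uniform convergence of the densities. By Fatou's lemma, $F\mapsto\gamma_n(\tilde F_n,F)$ is therefore upper semicontinuous. So the sets
$$\{F\in\mathcal B_T\colon\gamma_n(\tilde F_n,F)\geq q\text{ for all }n\geq n_0\},\qquad q\in\mathbb Q,\ n_0\in\mathbb N,$$
are closed, and the union of their boundaries is meagre. Fix $F$ outside this union, and a rational $q<\liminf_n\gamma_n(\tilde F_n,F)$. Then $\gamma_n\geq q$ on a fixed neighbourhood of $F$ in $\mathcal B_T$, for all large $n$. We shall prove that $q\leq G_T$. Under the additional hypothesis we shall prove that $q\leq G_T-c'$, with $c'>0$ independent of $q$. This suffices, because $G_T\leq G(F)$.

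Let $\mathcal H$ be the space of functions $h(x)=\int\zeta(u)e^{iux}du$, where $\zeta$ is complex, smooth and compactly supported in $(0,T)$. The functions $\Re(h/\Phi)$, $h\in\mathcal H$, are orthogonal to $\mathcal N_T$ in $L_2(F)$, because $h$ and $\Phi$ both have spectrum in $[0,T]$. They are dense in $\mathcal N_T^\perp$. Indeed, if a real $s\in\mathcal N_T^\perp$ is orthogonal to all of them, then $\mathcal Us$ vanishes on $(T,\infty)$ and on $(0,T)$. Thus $s\perp e_t$ for $t\geq0$, hence for all $t$ since $s$ is real, and so $s=0$.

We can therefore choose $h_1,h_2,\ldots\in\mathcal H$ such that the functions $s_j=\Re(h_j/\Phi)-\int\Re(h_j/\Phi)dF$ form an orthonormal basis of the mean zero part of $\mathcal N_T^\perp$. Let $s_0(x)=\sqrt2\cos(Tx)$, which is a unit vector in $\mathcal N_T$. Put $\dot F_j=\E[(Y_X-F)s_j(X)]$. Then $\dot F_0\neq0$ and, by Parseval's identity,
$$\sum_{j\geq1}\|\dot F_j\|^2=\psi(F)-G_T.$$

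Fix $d$. For small $\theta\in\R^{d+1}$ let $F_\theta$ have density proportional to
$$\Big|\Phi+\tfrac12\sum_{j=1}^d\theta_jh_j\Big|^2(1+\theta_0s_0).$$
This is a polynomial in $\theta$ whose coefficients are integrable against $1+|x|$. Hence $F_\theta\in\mathcal F$, $\int|F_\theta-F|\to0$ as $\theta\to0$, and $F_\theta-F=\sum_j\theta_j\dot F_j+o(|\theta|)$ in $L_2$. If $\theta_0=0$ then $F_\theta\in\mathcal B_T$. Since $\Phi\neq0$ almost everywhere and $\big||\Phi+h|-|\Phi|\big|\leq|h|$, dominated convergence shows that the family is differentiable in quadratic mean at 0. Its scores are $s_0,\dots,s_d$, and its information matrix is the identity.

Project $\sqrt n(\tilde F_n-F)$ on the span of $\dot F_0,\dots,\dot F_d$. The result is tight under $F$, because $\gamma_n\geq q$. By Prohorov's theorem and Le Cam's third lemma, it converges in law along a subsequence under $F_{\theta/\sqrt n}$, for every $\theta$. By \citet[Theorem 7.10]{vdV98}, these limit laws are those of a randomized statistic based on one observation from $N(\theta,I)$. Let $\mathcal R(\theta)$ be its mean squared error as an estimator of $\sum_j\theta_j\dot F_j$. The portmanteau theorem gives $\mathcal R(\theta)\leq\psi(F)-q$ whenever $\theta_0=0$. If the upper limit of the worst-case ratio is $M<\infty$, it also gives $\mathcal R(\theta)\leq M\psi(F)$ for all $\theta$.

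Give $\theta_1,\dots,\theta_d$ independent $N(0,\sigma^2)$ priors and set $\theta_0=0$. The Bayes risk is $\sigma^2(1+\sigma^2)^{-1}\sum_{j=1}^d\|\dot F_j\|^2$. Letting $\sigma$ and then $d$ tend to infinity, we get $q\leq G_T$.

If $M<\infty$, give $\theta_0$ instead, independently, mass 1 at 0 and mass $\varepsilon$ at a point $\mu$. The coordinates remain independent under the posterior. Writing $\phi_\mu$ for the $N(\mu,1)$ density, the same limits give
$$\psi(F)-q+\varepsilon M\psi(F)\geq(1+\varepsilon)\{\psi(F)-G_T\}+\varepsilon\mu^2\|\dot F_0\|^2\int\frac{\phi_0\phi_\mu}{\phi_0+\varepsilon\phi_\mu}.$$
The integral tends to 1 as $\varepsilon\to0$. Choose $\mu$ with $\mu^2\|\dot F_0\|^2>M\psi(F)$, and then $\varepsilon$ small. This yields $q\leq G_T-c'$, where $c'>0$ depends only on $F$, $T$ and $M$.
\end{proof}

\end{document}
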